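\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bf An Almost-Linear-Time Primal-Dual Framework for Dynamic Optimal Transport on Arbitrary Graphs and Triangulated Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that dynamic optimal transport (DOT) of any fixed order $p>1$, including the quadratic case, can be solved in almost-linear time on every weighted undirected graph.
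For a graph with $m$ edges and polynomially bounded data, a deterministic algorithm returns a transport plan, an interpolation and feasible dual potentials with relative duality gap $\eps$ in time $(m/\sqrt\eps)^{1+o(1)}$.
Under the $k$-cycle hypothesis, this bound is optimal at every accuracy $\eps=m^{-\beta}$ with $0<\beta\le2$.
On a shape-regular triangulated surface with $|\T|$ triangles, the same output is obtained for the true geodesic distance in time $(|\T|\eps^{-3/2})^{1+o(1)}$, whatever the curvature, genus or boundary.
The method linearizes the cost on small cells of potential values and speeds.
We prove that dual feasibility alone leaves only $O(\eps^{-1/2})$ of these cells relevant at any vertex.
This reduces DOT to polylogarithmically many sparse minimum-cost flow problems.

\medskip\noindent
{\bf MSC codes:} 49Q22, 65K10, 90C35, 68Q25
\end{abstract}

\section{Introduction}

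Optimal transport on a curved or irregular domain is expensive to write down, because a mesh with $n$ vertices has $n^2$ pairwise geodesic distances.
The dynamic formulation of Benamou and Brenier \cite{bb}, extended to metric spaces by Lisini \cite{lisini}, avoids this matrix.
It involves only local quantities, and it produces an interpolation between the two measures along with the Wasserstein distance $W_p$.
These features led Lavenant, Claici, Chien and Solomon \cite{lccs} to use dynamic optimal transport (DOT) on triangle meshes.
Chen, Lin and Zhou \cite{clz} then made the approach several times faster by a second-order cone reformulation and a proximal augmented Lagrangian method.

Behind this line of work is the expectation that the work of computing $W_2$ should be nearly proportional to the size of the mesh.
This should hold also for surfaces with holes, scanned models and uneven meshes, such as those tested in \cite{clz}.
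We prove such a bound.
It requires no smoothness of the domain, and it holds on all weighted undirected graphs, where we also determine the dependence on the accuracy.

\subsection{Related works}

The algorithm of \cite{clz} converges to a Karush--Kuhn--Tucker point of the discretized problem, but no bound on its total work is given.
The underlying discretization converges under refinement on smooth closed surfaces \cite{lavenant}, and a rate for a different scheme on the torus is proved in \cite{il}.
These results do not control the error on a given rough mesh.
The graph analogues of the Benamou--Brenier formula in \cite{maas,srgb} are sparse, but they define distances other than the Wasserstein distance of the shortest-path metric.

For $p=1$, transport on a graph is a flow problem on that graph.
It can be approximated in almost-linear time \cite{sherman}, and even solved exactly in that time \cite{ckl,vdb}.
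This reduction fails for $p>1$, and the available results use additional structure or give weaker guarantees.
Lahn and Raghvendra \cite{lr} approximate quadratic matching in the plane in time $n^{5/4}\operatorname{poly}(\log n,1/\eps)$.
Jacobs and Phillips \cite{jp}, using the network of \cite{abgv}, solve the problem on a planar grid exactly in time $n^{3/2+o(1)}$.
Choromanski et al.\ \cite{clps} accelerate Sinkhorn iterations on graphs of bounded genus.
Andoni et al.\ \cite{apsz} use bounded-hop spanners to approximate $W_p$ within a factor that depends on the stretch and the hop bound.
For $(1+\eps)$-approximation on a general graph with $n$ vertices and $m$ edges, the best bound we know in the literature is $O(mn)+n^{2+o(1)}$.
It comes from computing all distances and solving a dense flow problem.

\subsection{Motivation and obstacles}

The cost $L^p$ of a path of length $L$ is not a sum over its edges.
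To make it one, a network must remember something about the path, such as the elapsed time.
A path may consist of very many short edges, so a clock that is rounded after every edge needs very many time steps.
Hopsets \cite{cohen} reduce the number of edges on a path, and they offer a route to an almost-linear bound for fixed $\eps$.
However, the hop bound of a hopset of almost-linear size cannot be polynomial in $1/\eps$ \cite{abp}.

Instead of keeping a clock, we replace $L^p$ by its tangent line at a guessed length $r$.
The tangent is additive along paths, but three obstacles remain.
\textbf{(i)} It underestimates the cost when the guess is wrong.
\textbf{(ii)} Checking the guess requires a further parameter, and the number of parameter pairs is of order $1/\eps$.
\textbf{(iii)} Ruling out very long paths loses polylogarithmic factors.

A feasible dual solution removes all three.
The potentials at the ends of a path bound its length from below, so a path with small linearized slack has nearly the guessed length.
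An exchange argument shows that, at each vertex, the useful parameter pairs lie near a curve.
Finally, it is enough to approximate the dual slack rather than the cost, and then a polylogarithmic loss affects only the number of iterations.

Several of our tools are classical.
The exchange argument is a form of Minty's parametrization of monotone sets \cite{minty} and of the Monge--Mather shortening principle \cite[Chapter 8]{villani}.
The outer iteration is in the spirit of cost scaling \cite{gt}, iterative refinement \cite{akps} and boosting for transshipment \cite{zuzic}.
Solving dense transport problems through adaptively chosen sparse ones is an established practice; see \cite{schmitzer}.

\subsection{Contributions}

Fix $p>1$. In this summary, lengths and masses are polynomially bounded integers.

\paragraph{Theory}
For every feasible dual pair, we construct a network with $m\eps^{-1/2}\log^{O(1)}m$ arcs that approximates all $n^2$ dual slacks (Theorem \ref{thm:network}).
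Its size follows from a sparsity estimate whose constant depends only on $p$ (Theorem \ref{thm:sparse}).

\paragraph{Algorithm}
On any weighted undirected graph, a primal-dual solution of DOT with relative gap $\eps$ is computed deterministically in time $(m/\sqrt\eps)^{1+o(1)}$ (Theorem \ref{thm:main}).
The marginal constraints and the dual constraints hold exactly.

\paragraph{Surfaces}
On a shape-regular mesh with $|\T|$ triangles, the time is $(|\T|\eps^{-3/2})^{1+o(1)}$ (Theorem \ref{thm:surface}).
The guarantee refers to the geodesic distance of the polyhedral surface, so it includes the discretization error.

\paragraph{Optimality}
For $\eps=m^{-\beta}$ with $0<\beta\le2$, any polynomial improvement of the graph bound would refute the $k$-cycle hypothesis (Theorem \ref{thm:lower}).
Under that hypothesis, computing $W_p$ exactly requires time $m^{2-o(1)}$, in contrast with $W_1$.

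\subsection{Organization}

Section \ref{sec:pre} states the problem and reduces surfaces to graphs.
Section \ref{sec:anal} analyzes feasible potentials, and Section \ref{sec:net} builds the sparse network.
The algorithm and its complexity are the subject of Section \ref{sec:alg}.
Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:con} concludes.

\section{Notation and preliminaries}
\label{sec:pre}

Throughout, $p>1$ is fixed and $h(t):=t^p$.
We write $h_->0$ and $h_+$ for the minimum and maximum of $h''$ on $[1/4,2]$.
Implied constants depend only on $p$ unless stated otherwise.

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and integer edge lengths $\ell_e\in[1,U]$, where $U\ge2$.
Its shortest-path distance is $d$, the length of a walk $\gamma$ is $|\gamma|$, and $c(x,y):=d(x,y)^p$.
For $A\subset V$, the induced subgraph is $G[A]$, and $\vol(A)$ is the sum of the degrees in $G$ of the vertices of $A$.

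Arithmetic operations, evaluations of powers and roundings have unit cost.
When $p$ is an integer, our algorithm only needs rationals with $O(\log(mU/\eps))$ bits, so its bounds also hold for bit complexity.
We use one external algorithm.

\begin{theorem}[{\cite[Theorem 1.1]{vdb}}]
\label{thm:mcf}
Consider a directed graph with $M$ arcs, integer demands and capacities of absolute value at most $U'$, and integer costs of absolute value at most $C'$.
An exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log U'\log C'$.
\end{theorem}

\subsection{DOT on graphs and surfaces}

Let $\mu,\nu\in\Z_+^V$ have the same total mass, at most $U$.
Rational probability vectors are brought to this form by clearing denominators.
Put
\[
W:=W_p^p(\mu,\nu)=\min_\pi\sum_{x,y}c(x,y)\pi(x,y),
\]
where $\pi\ge0$ has marginals $\mu$ and $\nu$.
We assume $\mu\ne\nu$, so that $W\ge1$.
If the edges are regarded as intervals, $W$ is also the least action $\int_0^1|\dot\rho_t|^p\,dt$ of a curve of measures from $\mu$ to $\nu$, with speed measured in $W_p$ \cite{lisini}.
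For $p=2$, this is twice the Benamou--Brenier kinetic energy.

A pair $f,g\in\R^V$ is \emph{feasible} if $g(y)-f(x)\le c(x,y)$ for all $x,y\in V$.
Its dual value is $D(f,g):=\langle g,\nu\rangle-\langle f,\mu\rangle$, and $D(f,g)\le W$.
The \emph{slack} of a pair $(x,y)$, and that of a walk $\gamma$ from $x$ to $y$, are
\begin{equation}
\label{eq:slack}
s(x,y):=c(x,y)+f(x)-g(y),\qquad S(\gamma):=|\gamma|^p+f(x)-g(y).
\end{equation}
Feasibility gives $S(\gamma)\ge s(x,y)\ge0$ for every walk.

\begin{definition}
\label{def:sol}
Let $0<\eps\le1$.
An \emph{$\eps$-solution} consists of a feasible pair $(f,g)$ and finitely many curves $\gamma_i$ on $[0,1]$, with masses $w_i>0$ and speeds at most $L_i$, such that $\rho_t:=\sum_iw_i\delta_{\gamma_i(t)}$ satisfies $\rho_0=\mu$ and $\rho_1=\nu$, and
\[
P:=\sum_iw_iL_i^p\le(1+\eps)D(f,g).
\]
\end{definition}

An $\eps$-solution satisfies $D(f,g)\le W\le P\le(1+\eps)W$.
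Moreover, coupling along the curves gives
\[
W_p(\rho_t,\rho_{t'})\le(1+\eps)^{1/p}\,|t-t'|\,W_p(\mu,\nu),\qquad t,t'\in[0,1].
\]
Listing every edge of every curve may take quadratic space.
We therefore output the list $(\gamma_i(0),\gamma_i(1),w_i,L_i)_i$, together with a data structure that evaluates $\rho_t$ for any given $t$.

\subsection{Discretization of triangulated surfaces}

As in \cite{clz}, let $\T$ be a finite set of closed triangles in $\R^3$, any two of which are disjoint or meet in a common vertex or edge.
The mesh is shape regular, meaning that all angles are at least a fixed $\theta_0>0$.
Constants in statements about meshes may depend on $\theta_0$.
The union $\X$ of the triangles is assumed connected, and $d_\X$ is its geodesic distance.
Let $\Lambda$ be the ratio of the longest edge to the shortest.
For measures on the mesh vertices, Definition \ref{def:sol} applies with $d_\X$ in place of $d$ and with curves in $\X$.

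The next statement belongs to the Steiner point technique for shortest paths on polyhedra, where spacing of order $\sqrt\eps$ goes back to \cite{ams}.
Appendix \ref{sec:app} proves the version we need.

\begin{proposition}
\label{prop:steiner}
For $0<\eps\le1$, one can construct a number $\omega>0$ and a connected graph with $O(|\T|\eps^{-1}\log^2(2|\T|\Lambda/\eps))$ edges, in time linear in this bound, with the following properties.
Its vertices are points of $\X$ and include the mesh vertices.
Each edge $e$ is a segment in a triangle, of Euclidean length at most $\omega\ell_e$, where $\ell_e=O(|\T|\Lambda/\eps)$ is a positive integer.
For all mesh vertices $x,y$,
\[
d_\X(x,y)\le\omega\,d(x,y)\le(1+\eps)\,d_\X(x,y).
\]
\end{proposition}

\section{Analysis of feasible dual potentials}
\label{sec:anal}

In this section the edge lengths are arbitrary positive numbers, and $(f,g)$ is a fixed feasible pair.
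We study walks of length about one, since all other lengths will be rescaled to this case.
Set
\[
C_1:=2^{p-1}(p+2),\qquad C_2:=\lceil h_+C_1^2\rceil,
\]
and let $\delta_0$ be the largest power of two not exceeding $\min\{1/(8C_1),1/C_2\}$.

A \emph{cell} is a triple $\sigma=(\delta,a,r)$ with \emph{width} $\delta\in\{\delta_0,\delta_0/2,\ldots\}$, potential value $a\in\delta\Z$ and guessed length $r\in\delta\Z\cap[1/2,1)$.
Its sources and sinks are
\[
X_\sigma:=\{x\mid a\le f(x)<a+\delta\},\qquad
Y_\sigma:=\{y\mid |g(y)-a-r^p|\le(p+1)\delta\}.
\]
A \emph{$\sigma$-walk} is a walk $\gamma$ from some $x\in X_\sigma$ to some $y\in Y_\sigma$.
Its \emph{linearized slack} is
\begin{equation}
\label{eq:lin}
S_\sigma(\gamma):=r^p+pr^{p-1}(|\gamma|-r)+f(x)-g(y).
\end{equation}
Convexity of $h$ gives $S_\sigma(\gamma)\le S(\gamma)$.
The first result is a converse for walks of small linearized slack.

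\begin{proposition}
\label{prop:lin}
Let $\gamma$ be a $\sigma$-walk with $S_\sigma(\gamma)\le\delta_0$, and put $u:=\max\{S_\sigma(\gamma),0\}$. Then
\[
|\gamma|\in[1/4,2],\qquad
\big||\gamma|-r\big|\le C_1(\delta+u),\qquad
S(\gamma)\le2\big(S_\sigma(\gamma)+C_2\delta^2\big).
\]
\end{proposition}

\begin{proof}
Write $L:=|\gamma|$ and $q:=r^p+f(x)-g(y)$.
The definitions of $X_\sigma$ and $Y_\sigma$ give $|q|\le(p+2)\delta$, and
\[
S_\sigma(\gamma)=pr^{p-1}(L-r)+q,\qquad S(\gamma)=L^p-r^p+q.
\]
Note that $r^{p-1}\ge2^{1-p}$.
If $L\ge r$, the first identity yields $L-r\le C_1(\delta+u)$.
If $L<r$, then $S(\gamma)\ge0$ yields $r^{p-1}(r-L)\le r^p-L^p\le q$, so $r-L\le C_1\delta$.
This proves the second assertion.
The first follows because $2C_1\delta_0\le1/4$.

By Taylor's formula and $C_2u\le1$,
\[
S(\gamma)-S_\sigma(\gamma)\le\tfrac12h_+(L-r)^2\le C_2(\delta^2+u^2)\le C_2\delta^2+u.
\]
If $S_\sigma(\gamma)>0$, then $u=S_\sigma(\gamma)$ and the last assertion follows.
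Otherwise $0\le S(\gamma)\le S_\sigma(\gamma)+C_2\delta^2$, which also implies it.
\end{proof}

Call a $\sigma$-walk \emph{tight} if $S_\sigma(\gamma)\le\delta^2$.
Even when $a$ is confined to a bounded interval, the number of cells of width $\delta$ is of order $\delta^{-2}$.
A single vertex is used by far fewer.

\begin{theorem}
\label{thm:sparse}
For every vertex $z$ and every width $\delta$, only $O(1/\delta)$ cells $\sigma$ of width $\delta$ admit a tight $\sigma$-walk through $z$.
The constant depends only on $p$.
\end{theorem}

\begin{proof}
For each such cell $\sigma=(\delta,a,r)$, choose a tight $\sigma$-walk $\gamma$ from $x$ to $y$.
Cut it at a visit to $z$ into pieces of lengths $\xi$ and $\zeta$.
With $C_3:=2(1+C_2)$, Proposition \ref{prop:lin} gives
\begin{equation}
\label{eq:witness}
\xi+\zeta\in[1/4,2],\qquad|\xi+\zeta-r|\le2C_1\delta,\qquad S(\gamma)\le C_3\delta^2.
\end{equation}
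Take a second such cell, and mark its data with primes.
Exchanging the two walks at $z$ produces a walk from $x$ to $y'$ and a walk from $x'$ to $y$.
Both have nonnegative slack:
\begin{equation}
\label{eq:cross}
h(\xi+\zeta')+f(x)-g(y')\ge0,\qquad h(\xi'+\zeta)+f(x')-g(y)\ge0.
\end{equation}
Subtracting these from $S(\gamma)+S(\gamma')\le2C_3\delta^2$ eliminates the potentials and leaves
\[
h(\xi+\zeta)+h(\xi'+\zeta')-h(\xi+\zeta')-h(\xi'+\zeta)\le2C_3\delta^2.
\]
Suppose that $(\xi-\xi')(\zeta-\zeta')>0$.
The left side equals $\int_{\xi'}^{\xi}\int_{\zeta'}^{\zeta}h''(t_1+t_2)\,dt_2\,dt_1$.
Here $t_1+t_2$ lies between $\xi'+\zeta'$ and $\xi+\zeta$, hence in $[1/4,2]$.
Therefore
\begin{equation}
\label{eq:mono}
(\xi-\xi')(\zeta-\zeta')\le2C_3\delta^2/h_-.
\end{equation}
This inequality is trivial when its left side is not positive, so it always holds.

Divide $[-2,2]$ into $O(1/\delta)$ intervals of length $\delta$, and group the cells by the interval containing $\xi-\zeta$.
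For two cells in the same group, \eqref{eq:mono} gives
\[
(\xi-\xi')^2+(\zeta-\zeta')^2
=\big((\xi-\zeta)-(\xi'-\zeta')\big)^2+2(\xi-\xi')(\zeta-\zeta')\le(1+4C_3/h_-)\delta^2.
\]
Thus $|r-r'|=O(\delta)$ by \eqref{eq:witness}.
Next, the first inequality in \eqref{eq:cross} and the bound on $S(\gamma')$ give
\[
f(x')-f(x)\le h(\xi+\zeta')-h(\xi'+\zeta')+C_3\delta^2\le p4^{p-1}|\xi-\xi'|+C_3\delta^2.
\]
The same bound holds with the two cells exchanged, so $|a-a'|=O(\delta)$.
Since $a$ and $r$ lie in $\delta\Z$, each group contains $O(1)$ cells.
\end{proof}

\begin{remark}
The number $\xi-\zeta$ records when the mass passes through $z$.
The proof shows that this single number determines both the speed and the initial potential of the mass, up to $O(\delta)$.
The cells at a vertex thus play the role of $O(1/\delta)$ time steps, with an error of order $\delta^2$ however many edges a path has.
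\end{remark}

\section{Decoupling and network reformulation}
\label{sec:net}

We return to integer lengths.
Our aim is a sparse directed network whose distances approximate the slacks \eqref{eq:slack}.
The first step separates length scales and regions by ball growing, as in \cite{awerbuch}.
Put $\alpha:=\lceil\log_2(2m)\rceil+1$.

\begin{proposition}
\label{prop:cover}
For every $R>0$, one can compute in time $O(m\log(2m))$ a family of \emph{clusters} $Q\subset V$ with $\sum_Q\vol(Q)\le4m$, such that every path of length at most $R$ lies in some cluster.
Each $G[Q]$ comes with a rooted spanning tree in which all vertices are within distance $\alpha R$ of the root.
\end{proposition}

\begin{proof}
Pick a vertex of the current graph, which is initially $G$.
Let $B_i$ be the closed ball of radius $iR$ around it in the current graph.
Take the least $i\ge0$ with $\vol(B_{i+1})\le2\vol(B_i)$.
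Since $2^i\le\vol(B_i)\le2m$, we have $i+1\le\alpha$.
Output $Q:=B_{i+1}$ with its shortest-path tree, delete $B_i$, and repeat until no vertex remains.

The deleted sets are disjoint, which gives the volume bound.
Truncated Dijkstra searches then give the time bound.
Given a path of length at most $R$, consider the first step that deletes one of its vertices.
The whole path is present before that step, so it lies in the cluster $B_{i+1}$ of that step.
\end{proof}

Fix $\eta\in(0,1]$, a grid size $\tau\in(0,\eta/(n+1)]$, and a feasible pair $(f,g)$ with values in $\tau\Z$.
Let $\delta_*$ be the largest cell width with $\delta_*^2\le\eta$.

The network $H$ has a source $x^-$ and a sink $x^+$ for each $x\in V$.
They are joined by a \emph{direct arc} $x^-\to x^+$ of cost $f(x)-g(x)$.
For every power of two $R\in[2,2nU]$ and every cluster $Q$ at scale $R$, we add the gadgets below, each on its own set of nodes.
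We describe them in \emph{normalized units}, in which lengths are divided by $R$, and potentials and costs by $R^p$.
Normalization preserves feasibility, so Section \ref{sec:anal} applies.

\paragraph{The tree gadget}
Take two copies of the spanning tree of $Q$, one directed toward the root and one away from it, and identify their roots.
All tree arcs have cost zero.
For $x\in Q$, join $x^-$ to the copy of $x$ in the first tree, at cost $f(x)$.
For $y\in Q$, join the copy of $y$ in the second tree to $y^+$, at cost $(2\alpha)^p-g(y)$.
The resulting path from $x^-$ to $y^+$ costs
\begin{equation}
\label{eq:treecost}
(2\alpha)^p+f(x)-g(y).
\end{equation}

\paragraph{The active sets}
Let $f_Q:=\min_Qf$.
The \emph{root cells} are the $O(\alpha^p)$ cells $(\delta_0,a,r)$ with
\[
f_Q-\delta_0<a\le f_Q+(2\alpha)^p+1.
\]
A cell $(\delta,a,r)$ with $\delta>\delta_*$ has the four \emph{children} $(\delta/2,a+i\delta/2,r+j\delta/2)$, where $i,j\in\{0,1\}$.
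We define sets $A_\sigma\subset Q$ from the root cells downward.
Let $A'_\sigma:=Q$ if $\sigma$ is a root cell, and let $A'_\sigma$ be the active set of its parent otherwise.
The \emph{active set} $A_\sigma$ consists of all vertices lying on a tight $\sigma$-walk in $G[A'_\sigma]$.
A cell with empty active set is discarded together with its descendants.

\paragraph{The cell gadgets}
For each remaining cell $\sigma$, take a copy of $G[A_\sigma]$ with both orientations of every edge.
Put $\kappa_0:=((2\alpha)^p+2)/\delta_0$, and assign costs as follows.
\begin{itemize}
\item Each copy of an edge $e$ costs $\kappa_0pr^{p-1}\ell_e$.
\item For $x\in X_\sigma\cap A_\sigma$, an arc from $x^-$ to the copy of $x$ costs $\kappa_0f(x)$.
\item For $y\in Y_\sigma\cap A_\sigma$, an arc from the copy of $y$ to $y^+$ costs $\kappa_0\big((1-p)r^p-g(y)+C_2\delta^2\big)$.
\end{itemize}
A source-to-sink path through this gadget follows a $\sigma$-walk $\gamma$.
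By \eqref{eq:lin}, it costs
\begin{equation}
\label{eq:cellcost}
\kappa_0\big(S_\sigma(\gamma)+C_2\delta^2\big).
\end{equation}

Finally, we return to the original units and round every cost up to a multiple of $\tau$.
Some costs may be negative.
However, every directed cycle lies inside a cell gadget and has positive cost.
Sources have no incoming arcs and sinks have no outgoing arcs.
Hence a path from $x^-$ to $y^+$ is a direct arc or uses a single gadget, and it \emph{projects} to a walk from $x$ to $y$ in $G$.
Let $\hat s(x,y)$ be the least cost of such a path.

\subsection{Analysis of the network reformulation}

\begin{proposition}
\label{prop:size}
The network $H$ has $O(m\eta^{-1/2}\log(nU))$ nodes and arcs.
It can be built in time $O(m(\alpha^p+\eta^{-1/2})\log(2m)\log(nU))$.
\end{proposition}

\begin{proof}
Fix $R$ and $Q$.
By Theorem \ref{thm:sparse}, the active sets of the cells of width $\delta$ have total volume $O(\vol(Q)/\delta)$.
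Summing over the dyadic widths $\delta\ge\delta_*$ gives
\begin{equation}
\label{eq:vol}
\sum_\sigma\vol(A_\sigma)=O(\eta^{-1/2}\vol(Q)).
\end{equation}
There are $O(\log(nU))$ scales, so Proposition \ref{prop:cover} gives the size bound.

To compute $A_\sigma$, let $d'$ be the normalized distance in $G[A'_\sigma]$.
A vertex $z\in A'_\sigma$ is active exactly when
\[
\min_{x\in X_\sigma\cap A'_\sigma}\big\{f(x)+pr^{p-1}d'(x,z)\big\}
+\min_{y\in Y_\sigma\cap A'_\sigma}\big\{pr^{p-1}d'(z,y)-g(y)\big\}\le(p-1)r^p+\delta^2.
\]
Two Dijkstra searches with initial labels evaluate both minima for all $z$, in time $O(\vol(A'_\sigma)\log(2m))$.
There are $O(\alpha^p)$ root cells, and each active set is searched by at most four children.
The time bound now follows from \eqref{eq:vol}.
\end{proof}

\begin{theorem}
\label{thm:network}
There is a positive integer $\kappa=O(\alpha^p)$, depending only on $m$ and $p$, such that the following hold for all $x,y\in V$.
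\begin{enumerate}
\item[(i)] Every shortest path from $x^-$ to $y^+$ projects to a walk $\gamma$ with $S(\gamma)\le\hat s(x,y)$.
\item[(ii)] $\hat s(x,y)\le\kappa\big(s(x,y)+\eta\,c(x,y)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a direct arc, the cost equals the slack of the trivial walk.
For a path through a gadget, we use the normalized units of that gadget and recall that rounding only increases costs.
A path through a tree gadget has $|\gamma|\le2\alpha$, so \eqref{eq:treecost} is at least $S(\gamma)$.

Now consider a shortest path through the gadget of a cell $\sigma$.
Its endpoints lie in $Q$ and satisfy $f(x)-g(y)\le(p+2)\delta-r^p\le1$.
Rounding adds at most $2\tau/R^p\le1$ to \eqref{eq:treecost}.
Thus the tree gadget of $Q$ joins $x^-$ to $y^+$ at cost at most $(2\alpha)^p+2=\kappa_0\delta_0$.
Our path is no more expensive, so \eqref{eq:cellcost} forces $S_\sigma(\gamma)\le\delta_0$.
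Proposition \ref{prop:lin} and $\kappa_0\ge2$ then show that \eqref{eq:cellcost} is at least $S(\gamma)$.

(ii) The direct arc settles the case $x=y$.
Otherwise let $\gamma$ be a shortest path from $x$ to $y$ in $G$.
Choose the scale with $R/2\le|\gamma|<R$ and a cluster $Q$ containing $\gamma$.
Normalize, and write $L:=|\gamma|\in[1/2,1)$ and $s:=s(x,y)$.
We first ignore rounding.

If $s>\delta_0^2$, then \eqref{eq:treecost} is at most $(2\alpha)^p+s=O(\alpha^p)s$.

Suppose that $s\le\delta_0^2$.
For each width $\delta\ge\delta_*$ with $\delta^2\ge s$, consider the cell
\[
\sigma(\delta):=\big(\delta,\ \delta\lfloor f(x)/\delta\rfloor,\ \delta\lfloor L/\delta\rfloor\big).
\]
Feasibility gives $g(y)\le f_Q+(2\alpha)^p$, and hence $f(x)=g(y)+s-L^p\le f_Q+(2\alpha)^p+1$.
So $\sigma(\delta_0)$ is a root cell, and each subsequent cell is a child of the previous one.
For $\sigma=\sigma(\delta)=(\delta,a,r)$ we have $x\in X_\sigma$.
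We also have $y\in Y_\sigma$, because
\[
g(y)-a-r^p=(f(x)-a)+(L^p-r^p)-s\in[-\delta^2,(p+1)\delta].
\]
Since $S_\sigma(\gamma)\le s\le\delta^2$, the path $\gamma$ is a tight $\sigma$-walk.
By induction along the chain, $\gamma$ lies in the active set of each of these cells.

For the last cell in the chain, either $\delta=\delta_*$ or $\delta^2<4s$.
Thus $\delta^2\le4s+\eta\le4s+2^p\eta L^p$.
By \eqref{eq:cellcost}, following $\gamma$ through the gadget of this cell costs at most
\[
\kappa_0(1+C_2)\delta^2=O(\alpha^p)(s+\eta L^p).
\]

In both cases, the path we found has at most $n+1$ arcs of nonzero cost.
In the original units, rounding therefore adds at most $(n+1)\tau\le\eta\le\eta\,c(x,y)$.
This proves (ii), with a constant independent of $\eta$.
\end{proof}

\section{A primal-dual algorithm for the network reformulation}
\label{sec:alg}

Consider the uncapacitated flow problem on $H$ with supply $\mu(x)$ at $x^-$ and demand $\nu(y)$ at $y^+$.
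Let $Z$ be its optimal value.
An optimal flow is acyclic and decomposes into shortest paths.
By linear programming duality, there are node potentials $\psi$ such that $\psi^\pm(x):=\psi(x^\pm)$ satisfy
\begin{equation}
\label{eq:psi}
\psi^+(y)-\psi^-(x)\le\hat s(x,y)\quad\forall\,x,y\in V,\qquad D(\psi^-,\psi^+)=Z.
\end{equation}
Algorithm \ref{alg} uses these potentials as an ascent direction for the dual problem.

\begin{algorithm}[ht]
\caption{A primal-dual method for DOT on a graph}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G,\mu,\nu$ and $\eps\in(0,1]$.
\ENSURE An $\eps$-solution.
\STATE Set $\eta:=\eps/(8\kappa)$, $\Gamma:=\lceil(nU)^p\rceil$ and $f:=g:=0$. Let $\tau$ be the largest power of two not exceeding $\eta/((n+1)U)$.
\LOOP
\STATE Build $H$ for $(f,g)$. Compute an optimal flow, its value $Z$, and $\psi$ satisfying \eqref{eq:psi}.
\STATE If $Z\le\eps D(f,g)$, return $(f,g)$ and the projected paths of the flow.
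\STATE Set $f\gets(f+\psi^-/\kappa)/(1+\eta)$ and $g\gets(g+\psi^+/\kappa)/(1+\eta)$.
\STATE Round $f$ up and $g$ down to multiples of $\tau$.
\STATE Subtract $\min_Vf$ from both $f$ and $g$. Then set $f\gets\min\{f,\Gamma\}$ and $g\gets\max\{g,0\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:iter}
Algorithm \ref{alg} returns an $\eps$-solution after at most $1+2\kappa\ln(4\kappa/\eps)$ iterations.
\end{theorem}

\begin{proof}
We first check that feasibility is preserved.
By \eqref{eq:psi} and Theorem \ref{thm:network}(ii),
\[
g(y)-f(x)+\frac{\psi^+(y)-\psi^-(x)}{\kappa}
\le c(x,y)-s(x,y)+\frac{\hat s(x,y)}{\kappa}\le(1+\eta)c(x,y).
\]
So the pair is feasible after Step 5, and hence after Step 6.
After the shift in Step 7 we have $f\ge0$, and feasibility gives $g\le\Gamma$.
If either $f(x)$ or $g(y)$ is then truncated, the new values satisfy $g(y)-f(x)\le0$.
Thus Step 7 preserves feasibility.
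It also leaves both potentials in $\tau\Z\cap[0,\Gamma]$ and does not decrease $D$.

Consider one iteration, and write $D:=D(f,g)$.
Decompose the optimal flow into paths with masses $w_i$ and projections $\gamma_i$, and put $L_i:=|\gamma_i|$.
The marginal constraints and Theorem \ref{thm:network}(i) give
\begin{equation}
\label{eq:primal}
W\le\sum_iw_iL_i^p=D+\sum_iw_iS(\gamma_i)\le D+Z.
\end{equation}
If the algorithm stops, these walks, traversed at constant speed, form an $\eps$-solution with $(f,g)$.

Otherwise $D<Z/\eps$, and \eqref{eq:primal} yields $Z\ge\eps W/2\ge\eps/2$.
It follows that $\eta D\le Z/(8\kappa)$ and $\eta\le Z/(4\kappa)$.
Step 6 lowers the dual value by at most $2\tau U\le\eta$.
As $1+\eta\le9/8$, the new dual value $D'$ satisfies
\[
D'-D\ge\frac{Z/\kappa-\eta D}{1+\eta}-\eta\ge\Big(\frac79-\frac14\Big)\frac Z\kappa\ge\frac{Z}{2\kappa}.
\]
Since $Z\ge W-D$, the gap $W-D$ contracts by the factor $1-1/(2\kappa)$.
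Since $D'\le W$, the same estimate shows that the gap is at least $\eps W/(4\kappa)$ at the start of every iteration that does not stop.
The initial gap is $W$, and the bound follows.
\end{proof}

\subsection{Implementation details}

Let $M$ bound the number of nodes and arcs of $H$.
By Proposition \ref{prop:size}, we may take $M=O(m\sqrt{\kappa/\eps}\,\log(nU))$.

\paragraph{The flow}
The potentials lie in $[0,\Gamma]$.
Hence the arc costs, divided by $\tau$, are integers of absolute value $(mU/\eps)^{O(1)}$.
An acyclic flow carries at most $U$ on any arc, so imposing the capacity $U$ does not change the optimum.
Theorem \ref{thm:mcf} therefore applies.

\paragraph{The node potentials}
Add to $H$ the reverse of every flow-carrying arc, with the opposite cost.
By optimality, the resulting network has no negative cycle.
Add a new root with an arc of cost zero to every node, and let $\psi$ be the distance from this root.
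Along every arc of $H$, the increase of $\psi$ is at most the cost, with equality on flow-carrying arcs.
This gives \eqref{eq:psi}.

To compute $\psi$, use Theorem \ref{thm:mcf} to send one unit from the root to every other node, with all capacities equal to $M$.
The flow along a shortest-path tree is feasible, so the computed flow is also optimal without capacities.
By complementary slackness, $\psi$ increases by exactly the cost along each arc that this flow uses.
These arcs reach every node from the root, so a graph search recovers $\psi$.

\paragraph{The plan and the interpolation}
Regard the supply at each source as an interval, and call a subinterval a \emph{parcel}.
Process the nodes in a topological order of the final flow.
At each node, concatenate the incoming lists of parcels and split the result by mass among the outgoing arcs.
Store the lists in balanced search trees with subtree masses, and record travelled lengths by lazy additions.
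Each join, split or addition takes time $O(\log M)$, and each split cuts at most one parcel.
Hence $O(M)$ parcels reach the sinks, each along a single path.
This produces the list $(\gamma_i(0),\gamma_i(1),w_i,L_i)_i$ in time $O(M\log M)$.

To evaluate $\rho_t$, repeat the sweep with the supplies already cut into the final parcels.
Give parcel $i$ the key $tL_i$, maintain subtree minima, and subtract $\ell_e$ lazily whenever a list crosses a copy of the edge $e$.
As soon as a key is nonpositive, it determines the point $\gamma_i(t)$.
Report that point and reset the key to $+\infty$.
This also takes time $O(M\log M)$.

\medskip
We can now state the main result.

\begin{theorem}
\label{thm:main}
Fix $p>1$.
Let $G$ be any connected undirected graph with $m$ edges and integer lengths in $[1,U]$.
Let $\mu,\nu$ be nonnegative integer measures on its vertices with the same total mass, at most $U$.
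For every $\eps\in(0,1]$, an $\eps$-solution of the DOT problem of order $p$ can be computed deterministically in time
\[
\big(m/\sqrt\eps\,\big)^{1+o(1)}\log^{O(1)}U.
\]
Afterwards, $\rho_t$ can be evaluated for any $t$ in time $m\eps^{-1/2}\log^{O(1)}(mU/\eps)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:iter}, there are $O(\kappa\log(4\kappa/\eps))$ iterations, where $\kappa=O(\log^p(2m))$.
Each builds one network by Proposition \ref{prop:size} and solves two flow problems with $O(M)$ arcs.
Theorem \ref{thm:mcf} and the two sweeps above give the stated bounds.
\end{proof}

\begin{theorem}
\label{thm:surface}
Fix $p>1$ and $\theta_0>0$.
Let $\X$ be a connected triangulated surface with all angles at least $\theta_0$.
Let $\mu,\nu$ be nonnegative integer measures on its vertices with the same total mass, at most $U$.
For every $\eps\in(0,1]$, an $\eps$-solution for the geodesic cost $d_\X^p$ can be computed deterministically in time
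\[
\big(|\T|\,\eps^{-3/2}\big)^{1+o(1)}\log^{O(1)}(U\Lambda).
\]
\end{theorem}

\begin{proof}
Choose $\eps'=\Theta(\eps)$ with $(1+\eps')^{p+1}\le1+\eps$.
Apply Proposition \ref{prop:steiner} and then Theorem \ref{thm:main}, both with accuracy $\eps'$.
Map each graph edge linearly onto its segment.
The walks become curves in $\X$ with speeds at most $\omega L_i$.
The potentials, multiplied by $\omega^p(1+\eps')^{-p}$ and restricted to the mesh vertices, are feasible for $d_\X^p$.
The ratio of the primal value to the dual value is at most $(1+\eps')^{p+1}$.
\end{proof}

\section{Optimality of the complexity bound}
\label{sec:lower}

The \emph{$k$-cycle hypothesis} \cite{ahrvw} asserts that for every $\lambda>0$ there is a constant $k$ such that a $k$-cycle in a directed graph with $m$ arcs cannot be detected in time $O(m^{2-\lambda})$.
The connection between cycles and the distances of prescribed pairs of vertices is well known; see \cite{djvw}.
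Our reduction uses the strict convexity of $h$ to force a transport problem to respect a prescribed pairing.

\begin{theorem}
\label{thm:lower}
Let $p>1$ be rational and let $\lambda>0$.
Suppose that, on graphs with $m$ edges and $U=O(m^3)$, and for $\eps=m^{-\beta}$, an algorithm does one of the following.
\begin{enumerate}
\item[(i)] For some fixed $\beta\in(0,2]$, it computes a feasible pair with $D(f,g)\ge W/(1+\eps)$ in time $O(m^{1-\lambda}\eps^{-1/2})$.
\item[(ii)] For some fixed $\beta\in(0,3]$, it computes a number in $[W,(1+\eps)W]$ in time $O(m^{1-\lambda}\eps^{-1/3})$.
\end{enumerate}
Then the $k$-cycle hypothesis is false.
\end{theorem}

\begin{proof}
Fix $k\ge3$, and take a directed graph with a large number $m_0$ of arcs and no isolated vertices.
Color coding \cite{ayz} reduces the detection of a $k$-cycle to $O_k(\log m_0)$ instances of the following form.
The vertices are divided into classes $V_0,\ldots,V_{k-1}$, and only the arcs from each class to the next, modulo $k$, are kept.
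Call $v\in V_0$ \emph{positive} if it lies on a $k$-cycle of this instance.
We must decide whether a positive vertex exists.

Add a copy $v'$ of each $v\in V_0$, and redirect the arcs entering $v$ to $v'$.
Forget the orientations and give all edges length $2$.
Then join one new vertex to all others by edges of length $k+1$.
In the resulting graph, $d(v,w')\in\{2k,2k+2\}$ for $v,w\in V_0$.
Moreover, $d(v,v')=2k$ exactly when $v$ is positive.
By attaching leaves if necessary, we may assume that there are at least $m_0$ edges.

Put $q:=2$ in case (i) and $q:=3$ in case (ii).
Fix an integer $b\ge\max\{k,\,p2^{p+3}/h_-\}$, and set
\[
K:=\big\lfloor(m_0^\beta/(8b))^{1/q}\big\rfloor,\qquad A:=bK,\qquad L:=4bK^2,\qquad\Delta:=h(L+2)-h(L).
\]
We will use the estimates
\begin{equation}
\label{eq:Delta}
\frac{2h(L+2)}{L+2}\le\Delta\le p2^pL^{p-1}\le\frac12h_-L^{p-2}A^2.
\end{equation}
The first follows from $p\ge1$, the second from the mean value theorem, and the third from $A^2/L=b/4$.

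Consider a batch $v_1,\ldots,v_J\in V_0$ with $1\le J\le K$.
Attach a leaf $x_i$ to $v_i$ by an edge of length $Ai$.
Attach a leaf $y_j$ to $v_j'$ by an edge of length $L-2k-Aj$, which is positive.
Let $\mu:=\sum_i\delta_{x_i}$ and $\nu:=\sum_j\delta_{y_j}$.
This instance has between $m_0$ and $O(m_0)$ edges, and
\[
d(x_i,y_j)=L+A(i-j)+e_{ij},\qquad e_{ij}\in\{0,2\}.
\]
Here $e_{ii}=0$ exactly when $v_i$ is positive.
For $i\ne j$ we have $A\le|A(i-j)|\le L/4$, so Taylor's formula and \eqref{eq:Delta} give
\begin{equation}
\label{eq:force}
c(x_i,y_j)-h'(L)A(i-j)\ge h(L)+\tfrac12h_-L^{p-2}A^2\ge h(L+2).
\end{equation}
The term $i-j$ sums to zero against every coupling of $\mu$ and $\nu$.
Hence, if the batch has no positive vertex, the diagonal coupling is optimal and $W=Jh(L+2)$.
If it has one, the diagonal coupling gives $W\le Jh(L+2)-\Delta$.

In case (ii), we have $\eps\le m_0^{-\beta}\le1/(K(L+2))$.
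If the batch has a positive vertex, \eqref{eq:Delta} then gives $(1+\eps)W<Jh(L+2)$.
So one call of the algorithm decides the batch.

In case (i), we have $\eps\le1/(L+2)$.
Let $(f,g)$ be the computed pair, and call $v_i$ \emph{cleared} if $g(y_i)-f(x_i)>h(L)$.
By feasibility, a cleared vertex is not positive.
If the batch has no positive vertex, then
\[
\sum_{i=1}^J\big(h(L+2)-g(y_i)+f(x_i)\big)=W-D(f,g)\le\eps Jh(L+2)\le J\Delta/2.
\]
Every term of the sum is nonnegative, and each uncleared vertex contributes at least $\Delta$.
Thus at most $J/2$ vertices are uncleared.
Consequently, if more than $J/2$ vertices are uncleared, a positive vertex exists.
Otherwise we repeat the construction with the uncleared vertices only.
After $O(\log m_0)$ calls, we either know that a positive vertex exists or have cleared the whole batch.

There are $O(m_0^{1-\beta/q})$ batches.
Each call takes time $O(m_0+m_0^{1+\beta/q-\lambda})$, including the construction of its input.
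The total time is therefore $O_k(m_0^{2-\min\{\lambda,\beta/q\}}\log^2m_0)$.
The saving in the exponent does not depend on $k$, which contradicts the hypothesis.
\end{proof}

\begin{remark}
An $\eps$-solution contains a feasible pair as in (i).
Under the hypothesis, the complexity of computing an $\eps$-solution is therefore $m^{1\pm o(1)}\eps^{-1/2}$ for every $\eps=m^{-\beta}$ with $0<\beta\le2$.
At $\beta=2$, this meets the cost $m^{2+o(1)}$ of solving the dense problem.
\end{remark}

\section{Conclusions}
\label{sec:con}

We have shown that DOT of any fixed order $p>1$ can be solved, with a dual certificate, in time almost linear in the size of an arbitrary graph or shape-regular triangle mesh.
On graphs, the factor $\eps^{-1/2}$ is optimal under the $k$-cycle hypothesis.

Two gaps remain.
If only the value $W$ is required, our upper and lower exponents of $1/\eps$ are $1/2$ and $1/3$.
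Also, the lower bound concerns general graphs, and we do not claim that the exponent $3/2$ for surfaces is sharp.
The running times rely on Theorem \ref{thm:mcf} and are asymptotic.
Algorithm \ref{alg} can be run with any exact flow solver, but we have not tested its practical performance.

\appendix
\section{Proof of Proposition \ref{prop:steiner}}
\label{sec:app}

Let $a_0$ be the smallest altitude of a triangle of $\T$, and put
\[
\chi:=\tfrac12\sqrt\eps\,\sin\theta_0,\qquad\omega:=\frac{\eps a_0}{6|\T|}.
\]
On each mesh edge $e$, place nodes at both endpoints and at the distances $\omega(1+\chi)^j\le|e|/2$, $j\ge0$, from either endpoint.
Join any two nodes of a common triangle.
The length of this graph edge is their Euclidean distance divided by $\omega$ and rounded up.
Since $a_0$ is at least $\sin\theta_0$ times the shortest mesh edge, each mesh edge carries $O(\eps^{-1/2}\log(2|\T|\Lambda/\eps))$ nodes.
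This gives the bounds on the size and the lengths, and clearly $d_\X\le\omega d$.

For the remaining inequality, it suffices to treat a shortest curve $\gamma$ in $\X$ between two distinct mesh vertices with no mesh vertex in its interior.
Triangles are convex subsets of $\R^3$, so $\gamma$ meets each of them in a segment, a point or not at all.
Starting from the first endpoint $q_0$, choose a triangle containing a nontrivial initial piece of the remaining curve, and let $q_i$ be the last point of $\gamma$ in it.
This writes $\gamma$ as a polygonal line $q_0,\ldots,q_N$ whose segments lie in distinct triangles, so $N\le|\T|$.
For $0<i<N$, the point $q_i$ lies in the relative interior of the common edge $e_i$ of two consecutive triangles.

Put $l_i:=|q_i-q_{i-1}|$ and $t_i:=(q_i-q_{i-1})/l_i$.
Sliding $q_i$ along $e_i$ cannot shorten $\gamma$, and hence
\begin{equation}
\label{eq:stat}
t_i-t_{i+1}\perp e_i,\qquad0<i<N.
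\end{equation}
The segment leaving $q_i$ is not parallel to $e_i$, because $q_i$ is the last point of $\gamma$ in its triangle.
By \eqref{eq:stat}, neither is the segment arriving at $q_i$.
So $q_{i-1}$ and $q_{i+1}$ lie on other sides of the two triangles.
Writing $b_i$ for the distance from $q_i$ to the nearer endpoint of $e_i$, we obtain
\begin{equation}
\label{eq:sep}
\min\{l_i,l_{i+1}\}\ge b_i\sin\theta_0.
\end{equation}
Also, the first segment joins a corner of a triangle to the opposite side, so $|\gamma|\ge a_0$.

First move each $q_i$ with $b_i\ge\omega$ along $e_i$ to a node, by a vector $u_i$ with $|u_i|\le\chi b_i$.
Set $u_i:=0$ for all other indices, including $0$ and $N$.
The arithmetic-geometric mean inequality gives
\[
|l_it_i+u_i-u_{i-1}|\le l_i+\langle t_i,u_i-u_{i-1}\rangle+\frac{|u_i-u_{i-1}|^2}{2l_i}.
\]
The linear terms sum to zero by \eqref{eq:stat}.
By \eqref{eq:sep}, we have $|u_i-u_{i-1}|\le2\chi l_i/\sin\theta_0=\sqrt\eps\,l_i$.
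So the total length grows by at most $\eps|\gamma|/2$.

Next move each remaining interior $q_i$ to the nearer endpoint of $e_i$.
This adds at most $2N\omega$ to the length.
Consecutive points are now equal or adjacent in the graph, and rounding the edge lengths adds at most $N\omega$.
Since $3N\omega\le\eps a_0/2\le\eps|\gamma|/2$, we conclude that $\omega\,d(q_0,q_N)\le(1+\eps)|\gamma|$.
\qed

\small
\begin{thebibliography}{99}

\bibitem{abp} A.~Abboud, G.~Bodwin, and S.~Pettie. A hierarchy of lower bounds for sublinear additive spanners. \emph{SIAM J. Comput.}, 47, 2018.

\bibitem{akps} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{SODA}, 2019.

\bibitem{ams} L.~Aleksandrov, A.~Maheshwari, and J.-R.~Sack. Determining approximate shortest paths on weighted polyhedral surfaces. \emph{J. ACM}, 52, 2005.

\bibitem{ayz} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42, 1995.

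\bibitem{ahrvw} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams, and N.~Wein. Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.

\bibitem{apsz} A.~Andoni, M.~Paez, K.~Singal, and T.~Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

\bibitem{abgv} G.~Auricchio, F.~Bassetti, S.~Gualandi, and M.~Veneroni. Computing Kantorovich--Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. In \emph{NeurIPS}, 2018.

\bibitem{awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32, 1985.

\bibitem{bb} J.-D.~Benamou and Y.~Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84, 2000.

\bibitem{vdb} J.~van den Brand, Li~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023. arXiv:2309.16629.

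\bibitem{ckl} Li~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.

\bibitem{clz} Liang~Chen, Y.~Lin, and Y.~Zhou. An efficient augmented Lagrangian framework for dynamic optimal transport on surfaces based on second-order cone programming reformulation. arXiv:2506.08988, 2025.

\bibitem{clps} K.~Choromanski, D.~Long, A.~Parashar, and D.~Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.

\bibitem{cohen} E.~Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. \emph{J. ACM}, 47, 2000.

\bibitem{djvw} M.~Dalirrooyfard, C.~Jin, V.~Vassilevska Williams, and N.~Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. In \emph{FOCS}, 2022.

\bibitem{gt} H.~N.~Gabow and R.~E.~Tarjan. Faster scaling algorithms for network problems. \emph{SIAM J. Comput.}, 18, 1989.

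\bibitem{il} S.~Ishida and H.~Lavenant. Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation. arXiv:2312.12213, 2023.

\bibitem{jp} P.~M.~Jacobs and J.~M.~Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.

\bibitem{lr} N.~Lahn and S.~Raghvendra. An $\tilde O(n^{5/4})$ time $\eps$-approximation algorithm for RMS matching in a plane. In \emph{SODA}, 2021.

\bibitem{lavenant} H.~Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. \emph{Math. Comp.}, 90, 2021.

\bibitem{lccs} H.~Lavenant, S.~Claici, E.~Chien, and J.~Solomon. Dynamical optimal transport on discrete surfaces. \emph{ACM Trans. Graph.}, 37, 2018.

\bibitem{lisini} S.~Lisini. Characterization of absolutely continuous curves in Wasserstein spaces. \emph{Calc. Var. Partial Differential Equations}, 28, 2007.

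\bibitem{maas} J.~Maas. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.}, 261, 2011.

\bibitem{minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.

\bibitem{schmitzer} B.~Schmitzer. A sparse multiscale algorithm for dense optimal transport. \emph{J. Math. Imaging Vision}, 56, 2016.

\bibitem{sherman} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow. In \emph{SODA}, 2017.

\bibitem{srgb} J.~Solomon, R.~Rustamov, L.~Guibas, and A.~Butscher. Continuous-flow graph transportation distances. arXiv:1603.06927, 2016.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{zuzic} G.~Zuzic. A simple boosting framework for transshipment. In \emph{ESA}, 2023.

\end{thebibliography}
\end{document}
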